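# An Exchange Argument for Choice Set Optimization Under the Multinomial Logit

Claude

*Autonomous unpublished manuscript*

## Abstract

Offering a group extra options can change how much its members disagree about the options they already have. Tomlinson and Benson showed that selecting the extra options to minimize disagreement is NP-hard under the multinomial logit model. They also showed that, for a group of fixed size, a dynamic program comes within any additive error $\varepsilon$ in polynomial time. We give a simpler proof of this approximation theorem, with the same discretization and running time. We edit one optimal solution, once per round of the algorithm, until it becomes a solution that the algorithm has stored, and a single inequality bounds the cost of each edit. The argument also yields a variant whose running time does not depend on the sizes of the utilities.

## 1. Group agreement and discarded choice sets

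A new option rarely appeals to everyone equally. A new bus route, for instance, may draw many commuters off the train in one neighborhood and few in another. Whoever decides which options are offered can therefore move the choices of different people closer together or further apart.

Tomlinson & Benson (2020) formalized this as the AGREEMENT problem, which asks which of $m$ possible alternatives to add so that a group's choice probabilities are as similar as possible. Their main algorithmic result (Theorem 6 in the arXiv version) is an $\varepsilon$-additive approximation under the multinomial logit model. The algorithm considers the alternatives one at a time, sorts partial solutions into the cells of a grid, and keeps one solution per cell. The task is to show that little is lost by discarding the others.

The original proof has three stages. An induction (their Lemma 2) shows that every subset of the first $i$ alternatives has a stored representative whose weights are accurate to a factor $(1+\delta)^i$ for every individual, where $1+\delta$ is the ratio of the grid. Estimates on the exponential function then control the compounded factor $(1+\delta)^m$. Finally, separate upper and lower calculations turn this factor into an additive error.

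Here, we only ever compare two sets in the *same* cell. Exchanging one for the other inside a complete solution changes the objective by at most $\varepsilon/m$, and $m$ exchanges carry an optimal solution into the final table. No factors compound, so the representative lemma and the exponential estimates are not needed, and one inequality replaces the third stage. The proof uses no outside results and holds for every $\varepsilon>0$.

Section 2 defines the problem, and Section 3 gives the proof and two extensions. The published pseudocode needs a small correction in where it stores the empty set, which we explain in Appendix A.

### 1.1. Related work

The problem, the algorithm and the theorem are due to Tomlinson & Benson (2020), and theirs is the only earlier proof we know. They adapt the approximation scheme for SUBSET SUM and its analysis (Cormen et al., 2001, Sec. 35.5). Thinning the states of a dynamic program goes back to Ibarra & Kim (1975), and Woeginger (2000) developed the multiplicative analysis into a general framework. Désir et al. (2022) use related dynamic programs to maximize revenue under mixtures of logit models.

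Our argument takes its viewpoint from state aggregation in dynamic programming (Bean et al., 1987). There, the error can be bounded by how much the optimal cost-to-go varies within a cell (Tsitsiklis & Van Roy, 1996; Li & Bertsekas, 2025). Changing an object in stages and adding up the losses is also the familiar hybrid argument. Neither principle is new. Our contribution is to observe that they can replace the multiplicative analysis for AGREEMENT.

## 2. Background and preliminaries

There is a set $A$ of $n\ge2$ individuals, a choice set $C$ of $k\ge1$ items, and a disjoint set $\overline C=\{z_1,\dots,z_m\}$ of $m\ge1$ alternatives. We write $\overline C_i=\{z_1,\dots,z_i\}$, with $\overline C_0=\emptyset$.

**Multinomial logit (MNL).** Individual $a$ has a utility $u_a(x)$ for each item $x$. The *exp-utility sum* of a set $S$ is $t_a(S)=\sum_{y\in S}e^{u_a(y)}$. In the MNL model (McFadden, 1974), $a$ selects $x\in S$ with probability

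$$\Pr(a\gets x\mid S)=\frac{e^{u_a(x)}}{t_a(S)}.\tag{1}$$

**Agreement and disagreement.** Adding the alternatives $Z\subseteq\overline C$ results in the disagreement

$$D(Z)=\sum_{\{a,b\}\subseteq A}\ \sum_{x\in C}\bigl|\Pr(a\gets x\mid C\cup Z)-\Pr(b\gets x\mid C\cup Z)\bigr|.\tag{2}$$

AGREEMENT asks for a set $Z$ minimizing $D$, and DISAGREEMENT asks for one maximizing it. An *$\varepsilon$-additive approximation* returns a set whose value is within $\varepsilon$ of the optimum.

## 3. Approximation algorithms

Like Tomlinson and Benson, we take all utilities to be positive. This loses nothing, since adding a constant to the utilities leaves (1) unchanged. Given $\varepsilon>0$, define their grid parameter and the *cell* of a set $Z\subseteq\overline C$ by

$$\delta=\frac{\varepsilon}{2km\binom n2},\qquad h(Z)=\bigl(\lfloor\log_{1+\delta}t_a(Z)\rfloor\bigr)_{a\in A}.\tag{3}$$

We read $\log 0$ as $-\infty$, so the empty set has a cell of its own (see Appendix A).

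> **Algorithm 1** (Tomlinson & Benson, 2020).
>
> 1. Set $L_0\gets\{\emptyset\}$.
> 2. For $i=1,\dots,m$:
>    - Set $L_i\gets L_{i-1}$.
>    - For each $Z\in L_{i-1}$, add $Z\cup\{z_i\}$ to $L_i$, unless $L_i$ already has a set in the same cell.
> 3. Return a set in $L_m$ that minimizes $D$.

Intuitively, a discarded set always leaves a substitute in its cell, and any alternatives that we would later have added to the discarded set can be added to the substitute. We first bound the cost of this exchange.

**Lemma 1.** *If $P,P'\subseteq\overline C$ share a cell and $R\subseteq\overline C$ is disjoint from both, then*

$$|D(P\cup R)-D(P'\cup R)|\le\varepsilon/m.$$

*Proof.* Fix $a\in A$ and $x\in C$. Let $p$ and $p'$ be the probabilities that $a$ selects $x$ from $C\cup P\cup R$ and from $C\cup P'\cup R$. By symmetry, suppose that $p\ge p'$. Sharing a cell gives $t_a(P')\le(1+\delta)\,t_a(P)$, so

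$$\frac p{p'}=\frac{t_a(C\cup R)+t_a(P')}{t_a(C\cup R)+t_a(P)}\le1+\delta.$$

Hence $|p-p'|\le\delta p'\le\delta$. Each of the $k\binom n2$ terms of (2) therefore changes by at most $2\delta$, for a total of at most $\varepsilon/m$. ∎

Making one exchange per round proves the theorem.

**Theorem 1** (Tomlinson & Benson, 2020). *For every $\varepsilon>0$ and every MNL instance, Algorithm 1 returns a set $\widehat Z$ with*

$$D(\widehat Z)\le\min_{Z\subseteq\overline C}D(Z)+\varepsilon.$$

*Proof.* Let $Z_0$ be optimal. We construct $Z_1,\dots,Z_m\subseteq\overline C$ so that $Z_i\cap\overline C_i\in L_i$. This already holds for $i=0$.

Given $Z_{i-1}$, split it into $P=Z_{i-1}\cap\overline C_i$ and $R=Z_{i-1}\setminus\overline C_i$. Then $P$ is a member of $L_{i-1}$, possibly with $z_i$ added, so Step 2 ensures that some $P'\in L_i$ shares its cell. Put $Z_i=P'\cup R$. Members of $L_i$ are subsets of $\overline C_i$, so $P'$ is disjoint from $R$ and $Z_i\cap\overline C_i=P'\in L_i$. By Lemma 1,

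$$D(Z_i)\le D(Z_{i-1})+\varepsilon/m.$$

At the end $Z_m\in L_m$, so $D(\widehat Z)\le D(Z_m)\le D(Z_0)+\varepsilon$. ∎

**Running time.** The count is the same as in the original analysis. Let $s=\max_a t_a(\overline C)$. Every nonempty $Z$ has $1<t_a(Z)\le s$, so each table holds at most

$$N=1+\bigl(1+\lfloor\log_{1+\delta}s\rfloor\bigr)^n$$

sets. We index the table by cells and store each set as its last element, a pointer to the set it extends, and its $n$ exp-utility sums. The algorithm makes $O(mN)$ cell updates and then evaluates $D$ at most $N$ times, at cost $O(kn^2)$ each. Counting a cell update ($O(n)$ arithmetic operations and logarithms) as one step, as Tomlinson and Benson do, we obtain their bound

$$O\Bigl((m+kn^2)\bigl(1+\lfloor\log_{1+\delta}s\rfloor\bigr)^n\Bigr).$$

Since $\log_{1+\delta}s\le(1+1/\delta)\ln s$, this is polynomial in $k$, $m$, $1/\varepsilon$ and $\ln s$ for fixed $n$.

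### 3.1. Extensions to disagreement and to a uniform grid

Lemma 1 is two-sided, so each exchange also satisfies $D(Z_i)\ge D(Z_{i-1})-\varepsilon/m$. Taking $Z_0$ to be a maximizer shows that maximizing in Step 3 gives an $\varepsilon$-additive approximation for DISAGREEMENT, as Tomlinson and Benson also observed.

The proof of Theorem 1 uses the grid only through Lemma 1, so we are free to choose other cells. A natural coordinate is the probability that $a$ selects some item of $C$,

$$q_a(Z)=\frac{t_a(C)}{t_a(C)+t_a(Z)}.$$

A uniform grid on these probabilities removes both $s$ and $k$ from the size of the table.

**Proposition 1.** *Let $\eta=\varepsilon/\bigl(2m\binom n2\bigr)$, and run Algorithm 1 with the cells $h(Z)=(\lfloor q_a(Z)/\eta\rfloor)_{a\in A}$. For arbitrary real utilities, the guarantee of Theorem 1 holds, and each table has at most $\bigl(1+mn(n-1)/\varepsilon\bigr)^n$ sets.*

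*Proof.* The size bound holds because $0<q_a\le1$. It remains to check Lemma 1 for the new cells. Fix $a$, and let $c,t,t',r$ be its exp-utility sums on $C,P,P',R$. For $x\in C$, we have $\Pr(a\gets x\mid C\cup Z)=q_a(Z)\Pr(a\gets x\mid C)$. When $P'$ replaces $P$, the absolute changes in $a$'s probabilities on $C$ therefore sum to

$$
\begin{aligned}
|q_a(P\cup R)-q_a(P'\cup R)|&=\frac{c\,|t-t'|}{(c+t+r)(c+t'+r)}\\
&\le\frac{c\,|t-t'|}{(c+t)(c+t')}=|q_a(P)-q_a(P')|<\eta.
\end{aligned}
$$

The contribution of each pair of individuals to (2) changes by at most $2\eta$, for a total of at most $\varepsilon/m$. ∎

## 4. Discussion

The approximation guarantee rests on one property of the MNL model: two sets in the same cell remain nearly interchangeable, whichever alternatives are added later. The proof also accounts for each factor in the original choice of $\delta$. There are $m$ exchanges, $k\binom n2$ terms in the objective, and two probabilities in each term.

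We have treated only the MNL model, which is the setting of the theorem. For models with context effects, the proof of Theorem 1 applies unchanged to any system of cells that satisfies Lemma 1. It would be interesting to know when elimination-by-aspects, for which Tomlinson and Benson leave algorithms open, admits a small system of this kind.

## A. A note on the empty set

The proof of Tomlinson and Benson, like ours, assumes that sets in one cell have exp-utility sums within a factor $1+\delta$. Their pseudocode, however, stores $\emptyset$ in the cell $(0,\dots,0)$, where it can block a nonempty set. Read literally, that version can miss the guarantee.

For example, give two individuals the exp-utilities $(4,2)$ and $(2,4)$ on a two-item set $C$. Let there be one alternative $z$, with exp-utility $1+\delta/2$ for both. All utilities are positive, and $\{z\}$ falls in the cell $(0,\dots,0)$, so it is discarded. The output has $D(\emptyset)=2/3$, whereas $D(\{z\})=4/(7+\delta/2)<4/7$. The error exceeds $2/21$ however small $\varepsilon$ is.

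Giving $\emptyset$ its own cell, as in (3), repairs this at the cost of one table entry. Alternatively, one can keep the published pseudocode and shift the utilities to be at least $\ln(1+\delta)$, rather than merely positive. No nonempty set then falls in $(0,\dots,0)$, so the pseudocode stores exactly the same sets as Algorithm 1, and Theorem 1 applies to it verbatim.
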